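\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}

\title{Exact Volume Computation for the Controllable Region of Single-input Linear Discrete-time Systems Is \#P-hard with One Negative Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study how far the analytical volume computation for the controllable region of a single-input linear discrete-time (LDT) system can be extended. Fast formulas exist when all eigenvalues are real and of one sign. We prove that, when the state dimension is part of the input, the exact finite-time volume is \#P-hard as soon as one negative eigenvalue, or one complex pair, is added to positive eigenvalues. The same holds for computing the infinite-time volume to a prescribed number of bits. For real eigenvalues whose moduli are separated by a factor of five, the finite-time volume is \#P-hard if the signs are arbitrary, even for random moduli, and it is easy if the number of sign changes is bounded. Finally, we classify by this complexity the convex pole regions that contain the origin, and we give a real diagonal system of order four whose volumes satisfy no linear recurrence with polynomial coefficients.
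\end{abstract}

\begin{keyword}
volume computation \sep control capability \sep controllable region \sep zonotope \sep \#P-hardness \sep Schur polynomial
\end{keyword}

\end{frontmatter}

\section{Introduction}

Kalman's controllability test \cite{Kalman} tells whether the inputs of a linear system can steer its state, but not how well. For inputs of bounded energy, the Gramian gives a quantitative answer that is easy to compute for every system \cite{PZB}. For inputs of bounded amplitude, the corresponding measure of control capability is the volume of the controllable region \cite{ZhaoFactors}. In dimension $n$ and after $N$ steps, this volume is a sum of $\binom Nn$ absolute determinants even for a single input. The following is known about its computation.
\begin{enumerate}
\item For single-input LDT systems with distinct real eigenvalues of one sign, Zhao obtained a recursion in $N$ and a product formula for $N=\infty$ \cite{ZhaoExact}. In \cite{ZhaoFinite} he expressed the finite-time volume as a finite sum of exponentials in $N$.
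\item For continuous-time systems there are formulas for real spectra \cite{ZhaoFinite,ZhaoHurwitz} and for integrators \cite{HH}, and an integral representation \cite{HKH}.
\item The volume of a zonotope with arbitrary generators is \#P-hard, by a theorem of Dyer, Gritzmann and Hufnagel \cite{DGH}. This covers systems with arbitrarily many inputs. It does not cover a single input, where the generators $b,Ab,A^2b,\dots$ are determined, up to a change of coordinates, by the $n$ eigenvalues.
\end{enumerate}
Thus the main question left by \cite{ZhaoExact,ZhaoFinite} is whether the hypothesis on the eigenvalues can be removed.

In this paper we show that it cannot, unless every problem in \#P is solvable in polynomial time. Theorem \ref{th:main} proves hardness for one negative eigenvalue, or one complex pair, among arbitrarily many positive ones. Its instances have two eigenvalues of nearly equal modulus. Theorem \ref{th:sep} shows that such coincidences are not the only obstacle: for well separated real eigenvalues with arbitrary signs, the finite-time problem is hard even on average over the moduli. Theorem \ref{th:convex} classifies the convex pole regions containing the origin. Theorem \ref{th:four} needs no complexity assumption, and excludes every formula of the type in \cite{ZhaoFinite} for an explicit system of order four.

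The hardness results concern exact or high-precision computation with growing $n$. They are consistent with randomized approximation to relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ \cite{DFK}.

\section{Definitions and Some Known Results on the Volume Computation}

\subsection{The controllable region and its volume}

Consider the controllable system $x_{t+1}=Ax_t+bu_t$ with $x_t\in\mathbb R^n$ and $|u_t|\le1$. Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be its spectrum and $P_N=[b,Ab,\dots,A^{N-1}b]$.

\begin{defi}
The $N$-step controllable region is $R_N=P_N[-1,1]^N$, and $V_N$ is its volume. If the spectrum is stable, that is, all $|\lambda_i|<1$, then $V_\infty=\lim V_N$.
\end{defi}

The number $2^{-n}V_N$ is the sum of the absolute maximal minors of $P_N$ \cite{GK}. For $0\le t_1<\dots<t_n$,
\[
\det[A^{t_1}b,\dots,A^{t_n}b]=s_\mu(\lambda)\det P_n,\qquad
s_\mu(\lambda)=\frac{\det(\lambda_i^{t_j})}{\det(\lambda_i^{j-1})},
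\]
where $s_\mu$ is the Schur polynomial of the partition with parts $t_j-j+1$. This follows by diagonalization and continuity. Hence
\begin{equation}\label{eq:schur}
V_N=2^n|\det P_n|\sum_{\mu_1\le N-n}|s_\mu(\lambda)|.
\end{equation}
We use the following facts from \cite[Ch.~I]{Mac}. The polynomial $s_\mu$ is homogeneous of degree $|\mu|$, has nonnegative integer coefficients, and is unchanged when zeros are appended to $\lambda$. Also $(\sum\lambda_i)^D=\sum_{|\mu|=D}f^\mu s_\mu$ with all $f^\mu\ge1$. If $\mu_1\le d$ and $\nu_1\ge\dots\ge\nu_d\ge0$ are the column lengths of $\mu$, then
\begin{equation}\label{eq:JT}
s_\mu=\det(e_{\nu_c-c+j})_{c,j=1}^d,
\end{equation}
where the $e_k$ are the elementary symmetric polynomials, $e_0=1$, and $e_k=0$ for $k\notin[0,n]$.

\subsection{The two computing problems}

\begin{defi}
Let $\mathcal C$ be a class of stable spectra, of varying length $n$. Both problems below receive a rational controllable pair $(A,b)$ with spectrum in $\mathcal C$. Problem $\mathrm{FT}(\mathcal C)$ also receives $N\ge n$ in unary and asks for $V_N$. Problem $\mathrm{IT}(\mathcal C)$ also receives $L$ in unary and asks for $V_\infty$ within $2^{-L}$.
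\end{defi}

Hardness refers to polynomial-time Turing reductions. We start from Valiant's theorem that the permanent of a $0$--$1$ matrix is \#P-hard \cite{Valiant}. It implies the hardness of \#SUBSET-SUM, the problem of counting the $\xi\in\{0,1\}^k$ with $\sum a_i\xi_i=B$. Indeed, for a matrix of order $r$, take an item $(r+1)^i+(r+1)^{r+j}$ for each nonzero entry $(i,j)$, and $B=\sum_{i=1}^{2r}(r+1)^i$.

\subsection{The spectra with an analytical volume}

For $\lambda_i\ge0$ the absolute values in \eqref{eq:schur} can be dropped, and the formula of \cite{ZhaoFinite} is a form of Macdonald's bounded Littlewood identity \cite[I.5, Ex.~16]{Mac}. For computation we use the minor summation formula of Okada and Stembridge \cite{Okada,Stembridge}. If $P$ has an even number of rows, the sum of its maximal minors is
\begin{equation}\label{eq:pf}
\operatorname{Pf}(P\Sigma P^{\mathsf T}),\qquad \Sigma_{st}=\operatorname{sgn}(t-s).
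\end{equation}
For an odd number of rows, replace $P$ by $\operatorname{diag}(1,P)$.

\begin{theorem}\label{th:easy}
Both problems are solvable in polynomial time for stable spectra contained in $[0,\infty)$, in $(-\infty,0]$, or in $\mathrm i\mathbb R$.
\end{theorem}

\textbf{Proof of Theorem \ref{th:easy}.} In the first case all nonzero maximal minors of $P_N$ have one sign, so \eqref{eq:pf} applies. For $N=\infty$ we have $P\Sigma P^{\mathsf T}=Y^{\mathsf T}-Y$, where $Y=A(I-A)^{-1}W$ and $W=AWA^{\mathsf T}+bb^{\mathsf T}$; the columns of $P$ sum to $(I-A)^{-1}b$. The second case follows because $A$ and $-A$ give the same region. In the third case the characteristic polynomial is even or odd. So the vectors $A^tb$ with even $t$ and with odd $t$ span complementary subspaces. In the basis $P_n$ the region is the product of two single-input regions for restrictions of $A^2$, whose spectrum is nonpositive. \qed

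\section{Some Key Lemmas}

The first lemma extracts from the volume the homogeneous part
\[
H_D(\lambda)=\sum_{|\mu|=D}|s_\mu(\lambda)|.
\]
Fix $\mathcal C$ and a constant $c_0>0$. Call $\lambda$ \emph{admissible} if its entries are distinct elements of $\mathbb Q(\mathrm i)$, it is closed under conjugation, and $t\lambda\in\mathcal C$ whenever $0<t\|\lambda\|_1\le c_0$.

\begin{lemma}\label{le:read}
(1) If $\lambda,\lambda'\in\mathbb C^n$ have $1$-norm at most $X$, then
\[
H_D(\lambda)\le X^D,\qquad \sum_{|\mu|=D}|s_\mu(\lambda)-s_\mu(\lambda')|\le DX^{D-1}\|\lambda-\lambda'\|_1 .
\]
(2) For admissible $\lambda$ and unary $D$, the value $H_D(\lambda)$ can be computed in polynomial time with one call to either $\mathrm{FT}(\mathcal C)$ or $\mathrm{IT}(\mathcal C)$.
\end{lemma}

The second lemma describes the minors when exactly two eigenvalues have equal modulus. Fix an integer $K\ge2$. Let $(\alpha,\beta)$ be the \emph{complex pair} $(e^{-\mathrm i\pi/K},e^{\mathrm i\pi/K})$ or, if $K=2$, possibly the \emph{real pair} $(1,-1)$. Then $u(s,t)=(\alpha^s\beta^t-\alpha^t\beta^s)/(\beta-\alpha)$ equals, respectively,
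\begin{equation}\label{eq:u}
\frac{\sin(\pi(t-s)/K)}{\sin(\pi/K)}\qquad\text{or}\qquad\frac{(-1)^s-(-1)^t}{2}.
\end{equation}
Congruences are taken modulo $K$. In both cases $u(s,t)=0$ if $s\equiv t$, and $1\le|u(s,t)|\le K$ otherwise.

Let $n=m+3$ and $\lambda=(z,\alpha,\beta,r_1,\dots,r_m)$ with $z,r_j>0$. For nonnegative integers $T=(t_0<\dots<t_{m+2})$ put
\[
\Delta_T=\frac{\det(\lambda_i^{t_j})}{\beta-\alpha},\qquad h=t_1-t_0,\qquad g_j=t_{j+2}-t_{j+1}\quad(0\le j\le m).
\]
For $p<q$, let $M(p,q)$ be the product of $z,r_1,\dots,r_m$ raised, in this order, to the increasing exponents $t_j$, $j\ne p,q$. We define the \emph{leading pairs} of $T$ as follows.
\begin{itemize}
\item If $t_1\not\equiv t_2$, the only leading pair is $(1,2)$.
\item If $t_1\equiv t_2$, then $(0,2)$ is leading provided $t_0\not\equiv t_1$. Also $(1,l)$ is leading, where $l\ge3$ is the least index with $t_l\not\equiv t_1$, provided it exists.
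\end{itemize}

\begin{lemma}\label{le:lead}
Suppose each of $z,1,r_1,\dots,r_{m-1}$ is at most $\delta<1$ times its successor in the list $z,1,r_1,\dots,r_m$. If $T$ has no leading pair, then $\Delta_T=0$. Otherwise $\Delta_T$ is real and
\[
\Big|\Delta_T-\sum_{\rm leading}(-1)^{p+q+1}u(t_p,t_q)M(p,q)\Big|\le n!\,K\delta\max_{\rm leading}M(p,q).
\]
Moreover, for $3\le l\le m+2$,
\begin{equation}\label{eq:ratio}
M(0,2)/M(1,l)=z^h\,r_1^{g_1}\cdots r_{l-2}^{g_{l-2}}.
\end{equation}
\end{lemma}

The third lemma treats separated moduli.

\begin{lemma}\label{le:sign}
If the $\lambda_i$ are real and nonzero, $|\lambda_{i+1}|\ge5|\lambda_i|$, and $0\le t_1<\dots<t_n$ are integers, then $\det(\lambda_i^{t_j})$ has the sign of $\prod_i\lambda_i^{t_i}$.
\end{lemma}

\textbf{Proof of Lemma \ref{le:read}.} (1) The polynomial $\sum_{|\mu|=D}s_\mu$ is coefficientwise at most $(\sum\lambda_i)^D$. This gives the first bound, and also $\sum_\mu|\partial_is_\mu|\le DX^{D-1}$ on the segment from $\lambda$ to $\lambda'$.

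(2) By homogeneity assume that the $\lambda_i$ are Gaussian integers. Then all $s_\mu(\lambda)$ are integers. Take integers $X\ge\max(2,\|\lambda\|_1)$ and $Z\ge\max(8X^{D+1},X/c_0)$ of polynomial length. Let $A$ be the real block-diagonal matrix, with scalar and scaled rotation blocks, whose spectrum is $\lambda/Z$. With $b=(1,\dots,1)^{\mathsf T}$ the pair is controllable. For $n+D\le N\le\infty$, Eq.~\eqref{eq:schur} gives
\[
0\le\frac{Z^DV_N}{2^n|\det P_n|}-\sum_{j\le D}Z^{D-j}H_j(\lambda)\le\sum_{j>D}Z^{D-j}X^j\le\frac14 .
\]
Polynomially many bits of $V_N$ therefore determine the integer $\sum_{j\le D}Z^{D-j}H_j$. Its remainder modulo $Z$ is $H_D(\lambda)$. \qed

\medskip
\textbf{Proof of Lemma \ref{le:lead}.} Expand along the rows of $\alpha$ and $\beta$. The columns $p<q$ contribute $(-1)^{p+q+1}u(t_p,t_q)$ times the complementary minor. The diagonal monomial of that minor is $M(p,q)$. Each other monomial is at most $\delta M(p,q)$, since exchanging an inverted pair gains a factor of at least $1/\delta$. There are at most $n!$ monomials in all.

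Comparison of exponents gives, for $q\ge2$,
\begin{align*}
M(0,q)&=z^hM(1,q), & M(1,q+1)&=r_{q-1}^{-g_{q-1}}M(1,q),\\
M(0,1)&=z^{g_0}M(0,2), & M(p,q)&\le\delta M(1,q)\quad(2\le p<q).
\end{align*}
These imply \eqref{eq:ratio}. They also give $M(p,q)\le\delta M(1,2)$ for $(p,q)\ne(1,2)$, which settles the case $t_1\not\equiv t_2$.

Let $t_1\equiv t_2$ and $u(t_p,t_q)\ne0$. One of $t_p,t_q$ is not congruent to $t_1$. If $l$ exists and $q\ge l$, then $M(p,q)\le\delta M(1,l)$ unless $(p,q)=(1,l)$. Otherwise $p=0$ and $t_0\not\equiv t_1$, and then $M(0,q)\le\delta M(0,2)$ unless $q=2$. \qed

\medskip
\textbf{Proof of Lemma \ref{le:sign}.} Put $\ell_i=\log|\lambda_i|$. Choose $\phi_i,\psi_i$ with
\[
\phi_{i+1}-\phi_i=(\ell_{i+1}-\ell_i)\frac{t_i+t_{i+1}}2,\qquad \phi_i+\psi_i=\ell_it_i.
\]
Divide row $i$ by $e^{\phi_i}$ and column $j$ by $e^{\psi_j}$. The logarithm of the modulus of entry $(i,j)$ becomes
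\[
-\sum_{k=\min(i,j)}^{\max(i,j)-1}(\ell_{k+1}-\ell_k)\Big|\frac{t_k+t_{k+1}}2-t_j\Big|\le-\frac{(i-j)^2}2\log5 .
\]
The diagonal entries are $\pm1$, and $2\sum_{k\ge1}5^{-k^2/2}<0.98$. So the matrix is strictly diagonally dominant, and it stays nonsingular while its off-diagonal part is shrunk to zero. \qed

\section{The Volume Computation with One Negative Eigenvalue or One Complex Pair}

Let $\mathcal C(n_-,n_c)$ consist of the stable spectra with distinct nonzero entries that have exactly $n_-$ negative eigenvalues, exactly $n_c$ non-real pairs, and any number of positive eigenvalues.

\begin{theorem}\label{th:main}
Fix $n_-,n_c\ge0$ and let $\mathcal C=\mathcal C(n_-,n_c)$. If $n_-=n_c=0$, then $\mathrm{FT}(\mathcal C)$ and $\mathrm{IT}(\mathcal C)$ are solvable in polynomial time. In every other case both are \#P-hard. For $\mathcal C(1,0)$ this holds with $A$ diagonal and $b=(1,\dots,1)^{\mathsf T}$.
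\end{theorem}

By \eqref{eq:ratio}, a minor with two leading pairs can vanish only when a linear form in the gaps $g_j$ is close to a threshold. We make this a subset-sum condition, and count its solutions by the jump between two polynomial pieces of the volume. The use of piecewise polynomial volumes to count knapsack solutions goes back to Dyer and Frieze \cite{DF}.

\medskip
\textbf{Proof of Theorem \ref{th:main}.} The first assertion is part of Theorem \ref{th:easy}. Steps (1)--(4) below apply to every fixed $K$ and to both kinds of pair.

(1) \emph{The counting problem.} Take an instance $a_1,\dots,a_k,B$ of \#SUBSET-SUM in positive integers. By appending the item $B+1$ if necessary, assume that $k$ is odd. We may also assume that all solutions have the same known values
\begin{equation}\label{eq:uniform}
\sum\xi_i=s\le k,\qquad\sum i\xi_i=s'\le k^2.
\end{equation}
To arrange this, put $X=k^2+1$, replace $a_i$ by $a_iX^2+iX+1$ and $B$ by $BX^2+s'X+s$, and add the counts over all $(s,s')$.

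Put $m=2k+1$, $n=m+3$ and
\begin{align*}
J&=3Kk(k+1)+m-K(k+s),\\
E&=n-1+(m+1)(3Kk+1)-J,\qquad d=(n-2)K+E.
\end{align*}
These are positive integers of size $O(k^2)$, and $d\ge\binom n2$. Consider the linear forms
\begin{gather*}
f_0=g_m-h,\qquad f_i=g_{2i-1}+g_{2i}-3Kh\quad(1\le i\le k),\\
f_{k+1}=\sum_ia_ig_{2i-1}-K\Big(B+\sum_ia_i\Big)h .
\end{gather*}
With $Y=3Kd+1$, define positive integers $w_0,\dots,w_m$ by
\begin{equation}\label{eq:w}
\sum_{i=0}^{k+1}Y^if_i=\sum_{j=1}^mw_jg_j-w_0h .
\end{equation}
For integer arguments in $[0,d]$ we have $|f_i|<Y$ when $i\le k$. Successive reduction modulo $Y$ shows that \eqref{eq:w} then vanishes only if all $f_i$ vanish.

(2) \emph{The spectrum.} Fix a rational $\kappa\in(0,1]$ such that the logarithms of different nonzero values of $|u|$ differ by at least $\kappa$. Put
\[
\bar w=\sum_{j=0}^mw_j,\quad \eta=\frac{\kappa}{2^{k+5}d\bar w},\quad \sigma_0=\frac\eta{4d},\quad \rho=\frac{2^{k+7}n!\,K}{\sigma_0}.
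\]
For a parameter $\sigma\in[-\sigma_0,\sigma_0]$ let
\[
r_j=\rho^je^{\eta w_j},\qquad z=\rho^{-J}e^{-\eta w_0}(1+\sigma).
\]
Lemma \ref{le:lead} applies with $\delta=2/\rho$, and its error factor is
\begin{equation}\label{eq:err}
n!\,K\delta=2^{-k-6}\sigma_0<\eta/4 .
\end{equation}
We consider only tuples $T$ with $|T|:=\sum t_j=d$. Each $\Delta_T$ is a real polynomial in $\sigma$ of degree at most $d$.

(3) \emph{The minors that change sign.} With no leading pair, $\Delta_T$ is identically zero. With one leading pair, it never vanishes on $[-\sigma_0,\sigma_0]$. Suppose that $(0,2)$ and $(1,l)$ are both leading. By \eqref{eq:ratio}, the logarithm of the ratio of the moduli of the two leading terms is
\begin{equation}\label{eq:log}
\nu\log\rho+\log\Big|\frac{u(t_0,t_2)}{u(t_1,t_l)}\Big|+\eta\omega+h\log(1+\sigma),
\end{equation}
with the integers
\[
\nu=\sum_{j=1}^{l-2}jg_j-Jh,\qquad \omega=\sum_{j=1}^{l-2}w_jg_j-w_0h .
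\]
The second term of \eqref{eq:log} is zero or has modulus in $[\kappa,\log K]$. The third has modulus at most $\kappa/32$, and the fourth at most $\eta/2$. Suppose $(\nu,\omega)\ne(0,0)$. Considering the first nonzero term shows that \eqref{eq:log} has modulus at least $\eta/2$. The sum of the two leading terms then has modulus at least $(\eta/4)\max_{\rm leading} M$. By \eqref{eq:err}, $\Delta_T$ never vanishes.

Now let $\nu=\omega=0$. Apply \eqref{eq:w} to $(h,g_1,\dots,g_{l-2},0,\dots,0)$. All $f_i$ vanish there, and $f_0=0$ forces $l=m+2$. Hence $g_0,\dots,g_{m-1}$ are positive multiples of $K$. Also $\sum_{j\ge1}g_j=(3Kk+1)h$ and $\sum jg_j=Jh$, so that
\begin{align*}
d=|T|&=nt_0+(n-1)h+(n-2)g_0+\sum_{j=1}^m(m+1-j)g_j\\
&=nt_0+(n-2)g_0+Eh .
\end{align*}
The definition of $d$ forces $t_0=0$, $g_0=K$ and $h=1$. The equations $f_i=0$ now say that
\[
g_{2i-1}=K(1+\xi_i),\qquad g_{2i}=K(2-\xi_i),\qquad g_m=1
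\]
for some $\xi\in\{0,1\}^k$ with $\sum a_i\xi_i=B$. Conversely, by \eqref{eq:uniform}, every solution $\xi$ defines in this way a tuple with $|T|=d$, two leading pairs and $\nu=\omega=0$. Call these the \emph{solution tuples}.

(4) \emph{The jump.} A solution tuple has $t_0=0$, $t_1=1$, $t_2=K+1$ and $t_{m+2}=2+(3k+1)K$. Since $k$ is odd, \eqref{eq:u} shows that one of $u(t_0,t_2)$ and $u(t_1,t_{m+2})$ is $1$ and the other is $-1$. Since $m$ is odd, both expansion signs are $-1$. Moreover $M(0,2)=(1+\sigma)M(1,m+2)$. Thus
\begin{equation}\label{eq:sol}
\Delta_T(\sigma)=\pm M(1,m+2)\,\big(\sigma+\vartheta_T(\sigma)\big),\qquad|\vartheta_T|\le2^{-k-5}\sigma_0 .
\end{equation}
Here $M(1,m+2)=\prod_jr_j^{t_{j+1}}$ lies between $\rho^Q$ and $\rho^Q\exp(2^{-k-5})$, where $Q=\sum_jjt_{j+1}$. Changing $\xi_i$ from $0$ to $1$ increases $t_{2i+1}$ by $K$ and moves no other time. So $Q$ depends only on $\sum i\xi_i=s'$, and it is known.

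Let $\Phi(\sigma)=\sum_{|T|=d}|\Delta_T(\sigma)|$. By step (3) and \eqref{eq:sol}, $\Phi$ agrees with a polynomial $\Phi_-$ of degree at most $d$ on $[-\sigma_0,-\sigma_0/2]$. Between this interval and $\sigma_0$, exactly the solution tuples change sign. Therefore
\begin{equation}\label{eq:jump}
\frac{\Phi(\sigma_0)-\Phi_-(\sigma_0)}{2\sigma_0\rho^Q}=\sum_{\text{solution tuples}}\frac{|\Delta_T(\sigma_0)|}{\sigma_0\rho^Q}.
\end{equation}
There are at most $2^k$ summands, each within $2^{-k-3}$ of $1$. So \eqref{eq:jump} is within $1/8$ of the number of solutions.

The value $\Phi_-(\sigma_0)$ is obtained by Lagrange interpolation from $d+1$ equally spaced points of $[-\sigma_0,-\sigma_0/2]$, with coefficients of modulus at most $(4d)^d$. The numbers $d,J,Q,\log\bar w$ and $\log\rho$ are polynomial in the size of the instance. Hence polynomially many bits of $\Phi$ at $d+2$ points determine the count.

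(5) \emph{The calls to the volume problem.} We have
\[
\Phi(\sigma)=|\Delta_{(0,1,\dots,n-1)}|\,H_D(\lambda),\qquad D=d-\tbinom n2 .
\]
Use the real pair if $n_-\ge1$, and otherwise the complex pair with $K=2$. Append to $\lambda$ one zero for each missing negative eigenvalue and two for each missing non-real pair. This does not change $H_D$. Take $c_0=1/2$. An admissible vector within distance $2^{-L}$ of the result can be written down in time polynomial in $L$ and the size of the instance. Lemma \ref{le:read} then gives $\Phi(\sigma)$ to the required precision from either volume problem. For $\mathcal C(1,0)$, the matrices used in that lemma are diagonal. \qed

\section{The Volume Computation for Separated Real Eigenvalues}

In this section $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is rational, $b=(1,\dots,1)^{\mathsf T}$, and
\begin{equation}\label{eq:box}
10^{-i}\le\epsilon_i\lambda_i\le2\cdot10^{-i},\qquad\epsilon_i\in\{1,-1\}.
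\end{equation}
By Lemma \ref{le:sign}, applied in reverse order, $s_\mu(\lambda)$ has the sign $\prod\epsilon_i^{\mu_i}$. So on each box \eqref{eq:box} there is a single polynomial formula,
\begin{equation}\label{eq:G}
V_{n+d}=2^n|\det P_n|\,G_{\epsilon,d}(\lambda),\qquad G_{\epsilon,d}=\sum_{\mu_1\le d}\Big(\prod_i\epsilon_i^{\mu_i}\Big)s_\mu .
\end{equation}
We show that this formula is in general as hard to evaluate as the permanent.

\begin{theorem}\label{th:sep}
For the systems \eqref{eq:box} the following hold.
\begin{enumerate}
\item[(a)] With $n$ and $\epsilon$ part of the input, computing $V_N$ is \#P-hard, even for $N\le2n$.
\item[(b)] Let $\lambda_i=\epsilon_i10^{-i}(1+2^{-n}k_i)$ with $k_i\in\{0,\dots,2^n-1\}$. Suppose a polynomial-time algorithm returns $V_N$ for at least $9/10$ of the vectors $(k_i)$, for every $n$, $\epsilon$ and $n\le N\le2n$. Then the permanent of a $0$--$1$ matrix is computable in randomized polynomial time.
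\item[(c)] If the number of sign changes in $\epsilon_1,\dots,\epsilon_n$ is bounded by a constant, then $V_N$ is computable in polynomial time for unary $N$.
\end{enumerate}
\end{theorem}

Part (c) shows that a single negative eigenvalue cannot give hardness in these boxes. So Theorems \ref{th:main} and \ref{th:sep} describe two different obstacles.

\medskip
\textbf{Proof of Theorem \ref{th:sep}.} Steps (1)--(4) prove (a).

(1) \emph{Leaving the box.} Write $G=G_{\epsilon,d}$; its degree is at most $nd$. Let $\lambda^0$ be the center of the box and $\lambda^*\in\mathbb Q(\mathrm i)^n$. Volumes give the values of
\[
G\big(\lambda^0+s_1(\operatorname{Re}\lambda^*-\lambda^0)+s_2\operatorname{Im}\lambda^*\big)
\]
on a small rational grid of $(nd+1)^2$ points near $(0,0)$. Interpolation at $(s_1,s_2)=(1,\mathrm i)$ gives $G(\lambda^*)$.

By \eqref{eq:JT}, $G$ is also an integer polynomial in $e_1,\dots,e_n$. We can evaluate it at any Gaussian integers $e_1,\dots,e_n$. To do so, approximate the roots of the corresponding polynomial in polynomial time \cite{Pan}, evaluate $G$ there, and round. Lemma \ref{le:read}(1) shows that polynomial precision suffices.

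(2) \emph{An operator form of $G$.} In the exterior algebra on $v_1,\dots,v_d$, put $v_j=0$ for $j\notin[1,d]$. Let operators act on the right, and define
\[
\omega\,\theta_s=\omega\wedge v_{c-s}\qquad\text{for }\omega\text{ of degree }c-1 .
\]
These are finite versions of Bernstein's operators \cite[I.5]{Mac}. We have $\theta_s=0$ for $|s|\ge d$, and
\begin{equation}\label{eq:rel}
\theta_s\theta_t=-\theta_{t-1}\theta_{s+1}.
\end{equation}
Let $\langle X\rangle$ be the coefficient of $v_1\wedge\dots\wedge v_d$ in $1\cdot X$. Put $\chi_\nu=\epsilon_1\cdots\epsilon_\nu$, so that $\chi_0=1$ and $\chi_1,\dots,\chi_n$ are arbitrary signs. The sign in \eqref{eq:G} is $\prod_c\chi_{\nu_c}$, where the $\nu_c$ are the column lengths of $\mu$. By \eqref{eq:JT},
\[
G=\Big\langle\prod_{\nu=n,n-1,\dots,0}\Big(1-\chi_\nu\sum_se_{\nu-s}\theta_s\Big)^{-1}\Big\rangle .
\]

A \emph{letter} is an operator $\prod_{s=d-1,\dots,1-d}(1-\varsigma_sy\theta_s)^{-1}$, with arbitrary signs $\varsigma_s$ and a Gaussian integer $y$. A \emph{word} is a product of letters. Take $n=2dM+d$, put $e_{2dl}=\tau y_l$ for $1\le l\le M$, and let all other $e_\nu$ with $\nu\ge1$ vanish. The factors with $|\nu-2dl|<d$ form a letter with parameter $\tau y_l$. Every other factor is $1$, or is $1$ plus a degree-raising operator independent of $\tau$. So the coefficient of $\tau^d$ in $G$ is $\langle X\rangle$ for an arbitrary word $X$ of $M$ letters. By step (1) and interpolation in $\tau$, we can compute $\langle X\rangle$ in time polynomial in $d$ and the size of $X$. The horizons used satisfy $n+d\le2n$.

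(3) \emph{Words with a prescribed cubic term.} Write $\mathcal O_j$ for an operator that raises degrees by at least $j$. Let $X^{(\zeta)}$ be the word $X$ with all parameters multiplied by $\zeta$. This multiplies its part of degree $j$ by $\zeta^j$. Hence
\[
X_1=XX^{(-1)}=1+\mathcal O_2,\quad X_2=X_1X_1^{(\mathrm i)}=1+\mathcal O_3,\quad X_2X_2^{(-1)}=1+\mathcal O_4 .
\]
So every word has an inverse modulo $\mathcal O_4$ that is a word seven times as long.

Take the letter with parameter $y$ and all signs positive, followed by the letter with parameter $-y$ and only $\varsigma_s$ negative. Their product is $1+2y\theta_s+\mathcal O_2$. Two nested group commutators now give a word of bounded length equal to
\[
1+8y\,[\theta_r,[\theta_s,\theta_t]]+\mathcal O_4 .
\]
Concatenating such words adds their cubic terms. By \eqref{eq:rel}, the following sums telescope:
\[
\theta_s\theta_t=\sum_{j\ge0}(-1)^j[\theta_{s-j},\theta_{t+j}],\qquad
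\theta_r\theta_s\theta_t=\sum_{j\ge0}[\theta_{r-2j},\theta_{s+j}\theta_{t+j}] .
\]
Each has $O(d)$ nonzero terms. Thus for any integer combination $\Theta$ of cubic monomials we can construct a word $X=1+8\Theta+\mathcal O_4$ of polynomial size. If $d=3k$, we can then compute
\[
8^k\langle\Theta^k\rangle=\langle(X-1)^k\rangle=\sum_{j=1}^k(-1)^{k-j}\binom kj\langle X^j\rangle .
\]

(4) \emph{The permanent.} For a $0$--$1$ matrix $C$ of order $k$, let $d=3k$ and
\[
\Theta=\sum_{i,j=1}^kw^{i^2}C_{ij}\,\theta_{3(2i-k-1)}\,\theta_{3(i-j)}\,\theta_{3(i-j)} .
\]
If the $c$-th factor of $\Theta^k$ uses the term $(i_c,j_c)$, it appends
\[
v_{3(k+1+c-2i_c)-2}\wedge v_{3(c-i_c+j_c)-1}\wedge v_{3(c-i_c+j_c)} .
\]
In a nonzero product the first vectors are distinct, so $\pi(c)=2i_c-c$ is a permutation of $\{1,\dots,k\}$. Therefore
\[
\sum_ci_c^2=\sum_c\Big(\frac{c+\pi(c)}2\Big)^2\le\sum_cc^2,
\]
with equality exactly when $i_c=c$ for all $c$. In that case the product of the vectors is nonzero exactly when $c\mapsto j_c$ is a permutation. Its sign does not depend on that permutation, since $2$-forms commute. So the coefficient of $w^{\sum c^2}$ in $\langle\Theta^k\rangle$ is $\pm\operatorname{per}C$. Interpolation in $w$ completes the proof of (a).

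(5) \emph{Proof of (b).} We use Lipton's random self-reduction \cite{Lipton} with Berlekamp--Welch decoding \cite{GS}. As a function of $\mathbf k=(k_i)$, $G$ is a polynomial over $\mathbb Z[1/10]$ of degree at most $D=nd$. Let $p>3D+5$ be a prime of size polynomial in $n$, and let $\mathbf k^*\in\mathbb F_p^n$. Choose $\mathbf v\in\mathbb F_p^n$ uniformly. For $j=1,\dots,3D+1$, lift $\mathbf k^*+j\mathbf v$ uniformly to $\{0,\dots,2^n-1\}^n$ and run the algorithm there.

Each lift is within total variation distance $np2^{-n}$ of uniform. For large $n$, the expected fraction of wrong answers is therefore at most $1/9$. By Markov's inequality, with probability at least $2/3$ there are at most $D$ errors. Decoding then recovers the polynomial on the line, and hence its value at $\mathbf k^*$ modulo $p$. Repetition and Chinese remaindering, over primes not dividing the denominators, give $G$ at any rational point of polynomial size. This is all that steps (1)--(4) use.

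(6) \emph{Proof of (c).} Order the eigenvalues by increasing modulus, and let their runs of equal sign have lengths $n_1,\dots,n_r$. By Lemma \ref{le:sign}, a minor of $P_N$ has the sign $\prod_j(\operatorname{sgn}\lambda_j)^{t_j}$. Fix the first time $\tau_i$ belonging to each run, and put $\tau_{r+1}=N$. There are at most $N^r$ choices.

Multiply the columns before $\tau_1$ by zero. Multiply each column $t\in[\tau_i,\tau_{i+1})$ by a variable $y_i$ and by the $t$-th power of the sign of run $i$. Multiply the columns $\tau_1,\dots,\tau_r$ also by a variable $y$. The sum of the absolute minors with the chosen $\tau_i$ is the coefficient of $y^r\prod y_i^{n_i}$ in \eqref{eq:pf}. For bounded $r$, interpolation finds it in polynomial time. \qed

\section{Three Further Cases}

\subsection{The narrow controllable region}

For invertible $A$, the states that can be steered to the origin in $N$ steps form the narrow controllable region $A^{-N}R_N(A)=A^{-1}R_N(A^{-1})$ \cite{ZhaoFinite}. Hence the finite-time statements of Theorems \ref{th:main} and \ref{th:sep} hold for its volume as well. The infinite-time statement of Theorem \ref{th:main} holds for the null controllable region of the anti-stable systems with the reciprocal spectra.

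\subsection{Eigenvalues in a convex region}

Design specifications often confine the poles to a convex region. For regions containing the origin the classification is complete.

\begin{theorem}\label{th:convex}
Let $\Omega$ be a fixed convex subset of the open unit disc that contains $0$ and is closed under conjugation. Let $\mathcal C$ be the class of all spectra in $\Omega$. If $\Omega$ is contained in $[0,\infty)$, $(-\infty,0]$ or $\mathrm i\mathbb R$, then $\mathrm{FT}(\mathcal C)$ and $\mathrm{IT}(\mathcal C)$ are solvable in polynomial time. Otherwise both are \#P-hard.
\end{theorem}

\textbf{Proof of Theorem \ref{th:convex}.} The first assertion is Theorem \ref{th:easy}. If $\Omega$ is real and has points of both signs, it contains some $[-c_0,c_0]$. The proof of Theorem \ref{th:main} with the real pair then applies.

In the remaining case $\Omega$ lies in neither axis. By convexity it contains a point $\zeta$ off both axes, and hence the triangle with vertices $0,\zeta,\bar\zeta$. Replacing $A$ by $-A$, assume $\operatorname{Re}\zeta>0$. The triangle contains the sector $|x|\le c_0$, $|\arg x|\le2\pi/K$, for some fixed $c_0$ and $K$. Apply the proof of Theorem \ref{th:main} with the complex pair for this $K$ and no appended zeros. The rational approximants in step (5) can be chosen with arguments in this range, so they are admissible. \qed

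\subsection{A fixed system of order four}

The formula of \cite{ZhaoFinite} has the form $V_N=\sum_jc_j\Lambda_j^N$. Every such finite sum satisfies a linear recurrence, also when the $c_j$ are polynomials in $N$. The next theorem excludes formulas of this kind, of any length.

\begin{theorem}\label{th:four}
Let $a>1>c>0$ and $0<y<1$. Suppose that $\gamma=\log a/\log(1/c)$ is irrational and $ay^{1-\gamma}<1$. For $A=y\operatorname{diag}(a,1,-1,c)$ and $b=(1,1,1,1)^{\mathsf T}$, the sequence $V_N$ satisfies no nontrivial linear recurrence with coefficients polynomial in $N$, even for large $N$. An example is
\[
A=\operatorname{diag}\big(\tfrac12,\tfrac14,-\tfrac14,\tfrac1{20}\big).
\]
\end{theorem}

\textbf{Proof of Theorem \ref{th:four}.} A sequence satisfies such a recurrence exactly when its generating function is D-finite. This property is preserved by adding and multiplying by rational functions, and a D-finite function has finitely many singular points \cite{Stanley}. We produce infinitely many by equidistribution, following Hecke \cite{Hecke}.

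(1) \emph{Removing a rational part.} Let $U_M$ be the sum of the absolute minors with first time $0$ and last time $M$. Shifting all times by one multiplies a minor by $\det A$, so
\[
\sum_NV_Nx^N=\frac{16x}{(1-x)(1-|\det A|x)}\sum_MU_Mx^M .
\]
Factor out the powers of $y$, and replace the rows $1$ and $(-1)^t$ by the indicators of even and odd $t$. This divides the modulus of a minor by $2y^{|T|}$.

If all four times have one parity, the new determinant is zero. If three have, it is a generalized Vandermonde determinant in $c,1,a$, with a sign fixed by the parity pattern. If the even times are $0<s$ and the odd times are $t<t'$, it is, up to sign,
\[
(a^s-1)(c^t-c^{t'})-(a^{t'}-a^t)(1-c^s).
\]
This compares the slopes of two chords of the strictly convex curve $\tau\mapsto(c^\tau,a^\tau)$. It has a fixed sign when $s<t'$. A parity pattern of fixed sign contributes geometric series in the three gaps, and hence a rational function.

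There remains the pattern $0<t<t'<s=M$. Here the expression equals $g_M(t)-g_M(t')$, where
\[
g_M(t)=(a^M-1)c^t+(1-c^M)a^t .
\]
Since $|v|=v+2(-v)_+$, the series $\sum U_Mx^M$ differs by a rational function from $4\sum_{M\text{ even}}Z_M(yx)^M$, where
\[
Z_M=\sum_{\substack{0<t<t'<M\\ t,t'\text{ odd}}}y^{t+t'}\big(g_M(t')-g_M(t)\big)_+ .
\]

(2) \emph{The asymptotics of $Z_M$.} Put $\omega=\gamma/(1+\gamma)$, $\xi=\omega M$, $p=t-\xi$ and $p'=t'-\xi$. Then $a^Mc^\xi=a^\xi$, so
\[
g_M(t)=a^\xi\big((1-a^{-M})c^p+(1-c^M)a^p\big).
\]
A nonzero summand requires $a^{p'}>(1-a^{-1})(1-c)c^p$. Hence $p'>p>-\gamma p'-C$ for a constant $C$, and $p'$ is bounded below. After division by $(ay^2)^\xi$, the summand is at most $y^{p+p'}a^{p'}$. Its sum over $p$ is $O((ay^{1-\gamma})^{p'})$, which is summable in $p'$ uniformly in $M$. Therefore
\begin{gather*}
Z_M=(ay^2)^{\omega M}\big(F(\omega M)+o(1)\big),\\
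F(\xi)=\sum_{t<t'}y^{t+t'-2\xi}\big(g(t'-\xi)-g(t-\xi)\big)_+,\qquad g(p)=a^p+c^p,
\end{gather*}
where $t,t'$ now run over all odd integers. The function $F$ is continuous and has period $2$.

(3) \emph{$F$ has a corner.} Write its summands as $(\phi_{t,t'})_+$. On a bounded interval, only pairs with $c^t\le C_1a^{t'}$ contribute. For these pairs $|\phi_{t,t'}''|\le C_2y^{t+t'}a^{t'}$, and these bounds are summable as in step (2). So every subsum becomes convex after adding a multiple of $\xi^2$, and its derivative can only jump upwards. The function
\[
g(p+2)-g(p)=(a^2-1)a^p-(1-c^2)c^p
\]
has a simple zero. At the corresponding point, the derivative of $(\phi_{1,3})_+$ jumps strictly upwards, and the other summands cannot cancel the jump. Thus $F$ is not a trigonometric polynomial.

(4) \emph{The singular points.} With $M=2\nu$ and $\zeta=(y(ay^2)^\omega x)^2$,
\[
\sum_{M\text{ even}}Z_M(yx)^M=S(\zeta):=\sum_\nu\big(F(2\omega\nu)+o(1)\big)\zeta^\nu .
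\]
Since $\omega$ is irrational, Weyl's equidistribution theorem and Abel summation give
\[
\lim_{r\uparrow1}(1-r)S(re^{-2\pi\mathrm ij\omega})=\int_0^1F(2v)e^{-2\pi\mathrm ijv}\,dv .
\]
By step (3) the right side is nonzero for infinitely many integers $j$. So $S$ has infinitely many singular points on the unit circle, and $\sum V_Nx^N$ is not D-finite.

In the example $a=2$, $c=1/5$ and $y=1/4$. Then $\gamma=\log2/\log5$ is irrational and less than $1/2$, so $ay^{1-\gamma}<1$. \qed

\section{Conclusions}

The restriction to eigenvalues of one sign in \cite{ZhaoExact,ZhaoFinite} cannot be removed from an efficient exact volume computation, unless \#P is tractable. One negative eigenvalue or one complex pair already gives hardness. For the finite-time volume, so do many sign changes among well separated real eigenvalues. A general analysis of control capability by volume must therefore rely on bounds or approximation.

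Our reductions use eigenvalues whose moduli are spread exponentially. We have not settled the complexity for all convex pole regions bounded away from the origin, or for continuous-time systems with complex eigenvalues.

\end{document}
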